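\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}{Corollary}[theorem]
\def\R{{\mathbb R}}
\newcommand{\ps}{\smallbreak}
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\del}{\partial}
\newcommand{\dom}{{\rm dom}\kern.15em}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}
\newcommand{\Hm}{{\mathcal H}}

\begin{document}

\begin{center}
{\large\sc Exceptional Sets in the Subdifferential Test for Optimality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
We ask at how many points the subdifferential test for optimality may be left
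unchecked, for continuous functions and the Clarke or the limiting subdifferential.
In every Banach space of dimension at least two, any set of finite length may be
omitted. In every separable Banach space, some countable union of segments may not.
Testing along almost every ray is enough in the plane, but not in $\R^n$ for $n\ge3$.
Among closed sets, and among purely unrectifiable subsets of $\R^n$, we characterize
those which may be omitted. Our main counterexample also answers a question of Rifford
on the domain of the limiting subdifferential.

\medbreak\noindent
\textbf{Keywords:}
subdifferential, optimality criterion, Minty variational inequality, exceptional set,
Hausdorff measure, purely unrectifiable set, monotone polar.

\medbreak\noindent
\textbf{2020 Mathematics Subject Classification:}
49J52, 49K27, 28A75, 26B25.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

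A point which fails to minimize a function is always detected by a subgradient.
Precisely, Jules and Lassonde \cite[Theorem 3.3]{JL} proved:
{\it Let $f$ be lower semicontinuous on a Banach space, $U$ be open convex and
$\xb\in U$. If $f(\xb)\le f(y)$ at all points $y\in U$ where
$\sup\la\del f(y),\xb-y\ra>0$, then $\xb$ minimizes $f$ on $U$.}
Lassonde \cite{Las} then showed that there is no such point $y$ exactly when $f$ is
nondecreasing along the rays from $\xb$; see also \cite{IZ}.

These results inspect every point of $U$. Which sets of points are \textit{negligible},
in the sense that they can be skipped? For lower semicontinuous functions, no point
other than $\xb$ can be skipped: lower the zero function at that point. For locally
Lipschitz functions on $\R^n$, any Lebesgue null set can, by the theorems of Rademacher
and Fubini. This note deals with the intermediate class of continuous functions, for
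which the Cantor function shows that null sets cannot be skipped on the line.

In higher dimensions the threshold turns out not to depend on the dimension. We begin
by finding how small the domain of the subdifferential can be: it always has infinite
length (Proposition \ref{domain}), but it may be covered by countably many segments
(Theorem \ref{network}). A minimization along rays (Lemma \ref{window}) carries the
lower bound over to the test. Thus sets of finite length are negligible, while sets of
$\sigma$-finite length need not be (Theorem \ref{main}). We next examine which rays can
be skipped (Theorem \ref{rays}), and we show that the monotone polar and the
monotonicity criterion for convexity are insensitive to sets of finite length
(Theorem \ref{polar}). Last, we describe all negligible sets that are closed or, in
finite dimensions, purely unrectifiable (Theorem \ref{char}).

The closest earlier result we know on the size of the domain is due to Rifford
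\cite{Rif}. He proved that the limiting subdifferential of a continuous function of one
variable is nonempty almost everywhere, and asked whether this persists in $\R^n$,
expecting a negative answer even for H\"older functions \cite[Section 5.1]{Rif}.
Theorem \ref{network} confirms this expectation, with a domain of the least possible
Hausdorff dimension.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Length and Domain of the Subdifferential}

Throughout, $X$ is a real Banach space with dual $X^*$, $U\subset X$ is nonempty, open
and convex, and the functions $f:U\to\R$ are \textit{continuous}. We write $d_A$ for the
distance to a set $A$ and $\Hm^m$ for the $m$-dimensional Hausdorff outer measure. The
\textit{length} of $A$ is $\Hm^1(A)$; no measurability is assumed. The Clarke
subdifferential $\del_Cf(x)$ is the set of all $x^*\in X^*$ below the sublinear
function (see \cite{Roc})
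\[
f^\uparrow(x;d):=\sup_{\delta>0}\ \limsup_{y\to x,\ t\searrow0}\
\inf_{\|d'-d\|\le\delta}\frac{f(y+td')-f(y)}{t}.
\]
For a continuous sublinear $p:X\to\R$, let
\[
M(f,p):=\{x : y\mapsto f(y)+p(y-x)\mbox{ has a local minimum at }x\}.
\]
By a \textit{subdifferential} we mean an operator $\del$ such that
$\del f\subset\del_Cf$, $\del(f-x^*)=\del f-x^*$ for $x^*\in X^*$, and the following
limiting form of the Separation Principle of \cite{JL} holds:
\medbreak
\textit{Limiting Separation Principle}.
If $p$ is continuous sublinear and $x\in U$ lies in the closure of $M(f,p)$, then some
$x^*\in\del f(x)$ satisfies $-x^*\le p$.
\medbreak
\textit{Examples}.
The Clarke subdifferential qualifies in every Banach space. Indeed, if $x_n\to x$ with
$x_n\in M(f,p)$, then the choice $y=x_n$ and $t=t_n\searrow0$ fast enough gives
$f^\uparrow(x;.)\ge-p$, and the sandwich theorem provides $x^*\in X^*$ with
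$-p\le x^*\le f^\uparrow(x;.)$. The limiting Fr\'echet subdifferential qualifies in
every Asplund space. It is contained in $\del_C$, and the fuzzy sum rule gives
Fr\'echet subgradients $y_n^*$ at points $y_n\to x$ with $-y_n^*\le p+\|.\|/n$, of which
a subsequence converges weak$^*$ (see \cite{Mor}).
\ps
Put $M_k(f):=M(f,k\|.\|)$ and
\[
D(f):=U\cap\bigcup_{k\ge1}\overline{M_k(f)}.
\]
By the above principle, $D(f)\subset\dom\del f:=\{x:\del f(x)\ne\emptyset\}$.
Part (a) of the next proposition is Rifford's result \cite{Rif}; we include a proof.

\begin{proposition}\label{domain}
Let $X$ be a Banach space and $f:U\to\R$ be continuous.\ps
{\rm(a)} If $\dim X=1$, then $D(f)$ has full measure in $U$.\ps
{\rm(b)} If $\dim X\ge2$, then $D(f)$ has infinite length.
\end{proposition}
\proof
(a) On a component of $U\setminus\overline{M_1(f)}$, the function $f$ has no local
minimum. It is therefore quasiconcave there, so the component splits into at most two
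intervals on which $f$ is monotone. Hence $f$ is differentiable at almost every point
outside $\overline{M_1(f)}$, and each point of differentiability belongs to some
$M_k(f)$.
\ps
(b) If $M_1(f)$ is dense in $U$, then $D(f)=U$. Otherwise, let $B\subset U$ be an open
ball which misses $M_1(f)$ and on which $f$ is bounded. We claim that, for every closed
ball $K\subset B$ with centre $x_0$ and radius $R$,
\begin{equation}\label{ball}
\Hm^1(D(f)\cap K)\ge R.
\end{equation}
If not, the set $\{\|x-x_0\|:x\in D(f)\cap K\}$ is contained in an open set
$G\subset\R$ of Lebesgue measure $|G|<R$. Choose an integer $k$ with
$k(R-|G|)>f(x_0)-\inf_Kf$ and put
\[
\psi(t):=k\,\bigl|[0,t]\setminus G\bigr|,\qquad g:=f+\psi(\|.-x_0\|).
\]
Ekeland's principle \cite{Eke} yields $x\in K$ which satisfies $g(x)\le g(x_0)$ and
minimizes $g+\|.-x\|$ on $K$. The choice of $k$ forces $\|x-x_0\|<R$. As $\psi$ is
$k$-Lipschitz, we get $x\in M_{k+1}(f)\subset D(f)$, whence $\|x-x_0\|\in G$. But then
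$g-f$ is constant near $x$, so $x\in M_1(f)$. This contradiction proves (\ref{ball}).

Since $\dim X\ge2$, there is $c>0$ such that, for small $R$, the ball $B$ contains at
least $cR^{-2}$ closed balls of radius $R$ whose centres are at least $3R$ apart. By
(\ref{ball}), $\Hm^1(D(f))\ge c/R$, and we let $R\searrow0$.
\cqfd

No better lower bound holds, whatever the dimension of the separable space:

\begin{theorem}\label{network}
Let $X$ be a separable Banach space. There exist a countable union of segments
$S\subset X$ and a function $f:X\to\R$ such that $f(0)=0$, $f\ge\|.\|$,
\begin{equation}\label{modulus}
|f(x)-f(y)|\le48\,t\log_2(2/t)\quad\mbox{whenever }0<t:=\|x-y\|\le1,
\end{equation}
and $\del_Cf(x)=\emptyset$ for every $x\notin S$.
\end{theorem}
\proof
Let $\delta_k:=2^{-k}$ and let $0\in N_1\subset N_2\subset\cdots$, where $N_k$ is a
maximal subset of $X$ with mutual distances at least $\delta_k$. Each $N_k$ is countable
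and closed, and for $x\in X$ we can pick $x_k\in N_k$ with $\|x-x_k\|<\delta_k$.
\ps
\textit{Construction of $S$.}
Fix $k$ and enumerate the pairs $(a_j,b_j)\in N_k\times N_k$ with
$\|a_j-b_j\|\le4\delta_k$. If $\dim X<\infty$, let $c_j:=a_j$. Otherwise, let
$c_j:=a_j+\delta_ke_j$, where $e_j$ is a unit vector at distance at least $1/2$ from the
span of $a_1,b_1,\dots,a_j,b_j,c_1,\dots,c_{j-1}$. The broken line
$\Gamma_j:=[a_j,c_j]\cup[c_j,b_j]$ has length at most $6\delta_k$. Put
$S_k:=\bigcup_j\Gamma_j$, a set containing $N_k$, and $S:=\bigcup_kS_k$.

Each $S_k$ is closed. In finite dimensions, this is because the family $(\Gamma_j)$ is
locally finite. In infinite dimensions, a point $(1-t)a+tc_j\in\Gamma_j$, with
$a\in\{a_j,b_j\}$, is at distance at least $t\delta_k/2$ from all $\Gamma_i$ with $i<j$,
and at most $5t\delta_k$ from $N_k$. So a convergent sequence taken from broken lines
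with strictly increasing indices has its limit in $N_k$.
\ps
\textit{Construction of $f$.}
Let $\rho(x):=\min\{k:x\in S_k\}$ for $x\in S$ and $\rho(x):=+\infty$ otherwise. This
function is lower semicontinuous and $\rho\ge1$. Define
\[
\ell(x,y):=\inf_\gamma\int_\gamma\rho\,ds,\qquad f:=\ell(0,.),
\]
where $\gamma$ runs over the rectifiable paths from $x$ to $y$. Clearly $f(0)=0$ and
$f\ge\|.\|$. Given $0<t=\|x-y\|\le1$, take $k\ge1$ with $\delta_k<t\le2\delta_k$. One
of the broken lines of $S_k$ joins $x_k$ to $y_k$. For $j>k$, one of the broken lines of
$S_j$ joins $x_{j-1}$ to $x_j$, and likewise for $y$. Together they form a rectifiable
path from $x$ to $y$, so
\[
\ell(x,y)\le12\sum_{j\ge k}j2^{-j}=24(k+1)2^{-k}\le48\,t\log_2(2/t).
\]
By the triangle inequality for $\ell$, $f$ is finite and satisfies (\ref{modulus}).
\ps
\textit{Emptiness of the subdifferential.}
Let $x\notin S$ and $k\ge2$. There is $r>0$ such that $\rho\ge k$ on the closed ball
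with centre $x$ and radius $2r$; this ball does not contain $0$. If $\|y-x\|\le r$ and
$0<s\le r$, every path from $y$ to $0$ reaches the sphere with centre $y$ and radius
$s$, at a cost of at least $ks$. Hence
\[
\inf_{\|y'-y\|\le s}f(y')\le f(y)-ks.
\]
With $s=t\delta$, the upper limit in the definition of $f^\uparrow(x;0)$ is thus at most
$-k\delta$. Since $k$ is arbitrary, $f^\uparrow(x;0)=-\infty$ and
$\del_Cf(x)=\emptyset$.
\cqfd
\ps\noindent
{\em Remarks.} 1. The function $f$ is locally H\"older of every exponent less than one.
For $X=\R^n$ with $n\ge2$, its limiting subdifferential is empty almost everywhere,
which answers the question in \cite{Rif}.
\ps
2. In finite dimensions, the weaker fact that $D(f)$ has positive length also follows
from the existence of curves of near-steepest descent \cite{DIL}. The proof of
(\ref{ball}) needs no compactness.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
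\section{First-Order Tests with Exceptional Sets}

From now on, $\dim X\ge2$ and a point $\xb\in U$ is given. A set $E\subset X$ is
\textit{negligible} if, for every continuous $f:U\to\R$, the two statements below are
equivalent:\ps
(O) $f(\xb)\le f(y)$ for all $y\in U$,\ps
(T) $f(\xb)\le f(y)$ for all $y\in U\setminus E$ with
$\sup\la\del f(y),\xb-y\ra>0$.\ps
\noindent
To lighten the notation, \textit{we take $\xb$ as the origin}. A \textit{ray} is a set
$\{ty:t>0\}$ with $y\ne0$, and its \textit{direction} is $y/\|y\|$. We attach three sets
to $f$:
\begin{align*}
\Omega(f)&:=\{y\in U:f(y)<f(0)\},\\
W(f)&:=\{y\in U:\la y^*,y\ra<0\mbox{ for some }y^*\in\del f(y)\},\\
A(f)&:=\{y\in U\setminus\{0\}:t\mapsto f(ty)
\mbox{ is nondecreasing on no neighbourhood of }1\}.
\end{align*}
Then (O) reads $\Omega(f)=\emptyset$ and (T) reads $W(f)\cap\Omega(f)\subset E$. Since
$\del f\subset\del_Cf$,
\begin{equation}\label{nowit}
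f^\uparrow(y;-y)\le0\ \Longrightarrow\ y\notin W(f).
\end{equation}
This applies in particular when $f$ is nondecreasing along the rays in a neighbourhood
of $y$: at a point $y'$ near $y$, take $d'=-y'$.

Call \textit{screen} a nonempty set $A\subset U\setminus\{0\}$ with the following
property: for every $y\in A$ and every neighbourhood $V$ of $y$, all rays passing close
enough to $y$ meet $A\cap V$ at least twice. The directions of the rays meeting a screen
form an open subset of the unit sphere, and the trace of a screen on a ray has no
isolated point. A nonempty relatively open subset of a screen is again a screen.

\begin{lemma}\label{screen}
Let $f:U\to\R$ be continuous. If $A(f)$ is empty, then $f$ is nondecreasing along the
rays; otherwise $A(f)$ is a screen. If $\Omega(f)$ is nonempty, it meets $A(f)$.
\end{lemma}
\proof
A function which is locally nondecreasing on an interval is nondecreasing. So, by
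continuity, if $0\le s<t$ and $f(sy)>f(ty)$, then $A(f)$ meets ${]}sy,ty{[}$. It does so
at least twice, as we see by cutting the segment where $f$ takes an intermediate value.
Now let $y\in A(f)$ and let $V\subset U$ be an open ball centred at $y$. There are
$0<s<t$ with $sy,ty\in V$ and $f(sy)>f(ty)$, and these relations persist when $y$ is
moved slightly. This proves the first assertion. For the second, take $y\in\Omega(f)$,
$t=1$ and the largest $s\in[0,1]$ with $f(sy)\ge f(0)$.
\cqfd

We shall use coordinates which straighten the rays. Given $u^*\in X^*\setminus\{0\}$,
let $H:=\{v:\la u^*,v\ra=1\}$, a translate of the Banach space $\ker u^*$. The map
$(r,v)\mapsto rv$ is a locally bi-Lipschitz homeomorphism of ${]}0,\infty{[}\times H$
onto the half-space $\{u^*>0\}$. Put $F(r,v):=f(rv)$ when $r>0$ and $rv\in U$. For
$k\ge1$, let
\[
p_k(t,h):=\max(t/k,kt)+k\|h\|,\qquad(t,h)\in\R\times\ker u^*,
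\]
and let $Z_k$ be the closure of $M(F,p_k)$ in the domain of $F$.

\begin{lemma}\label{transfer}
If $(r,v)\in Z_k$, then $rv\in W(f)$.
\end{lemma}
\proof
Let $(r_n,v_n)\in M(F,p_k)$ tend to $(r,v)$. For small $h\in X$, we have
$r_nv_n+h=sw$ with $w\in H$, where
\[
\tau:=\la u^*,h\ra,\qquad s=r_n+\tau,\qquad w=v_n+(h-\tau v_n)/s.
\]
For large $n$ and small $h$, $s\ge r/2$ and $(2k/r)\|v_n-v\|\le1/(2k)$, so that
\[
p_k(s-r_n,w-v_n)\le p(h):=\max(\tau/k,k\tau)+\frac{|\tau|}{2k}
+\frac{2k}{r}\|h-\tau v\|.
\]
The function $p$ is continuous, sublinear and independent of $n$, and we have just shown
that $r_nv_n\in M(f,p)$ for large $n$. The Limiting Separation Principle gives
$y^*\in\del f(rv)$ with $-y^*\le p$. Then $\la y^*,v\ra\le p(-v)=-1/(2k)<0$.
\cqfd

\begin{lemma}\label{window}
Let $r_0v_0\in A(f)$, with $r_0>0$ and $v_0\in H$, and let $V\subset U$ be a
neighbourhood of $r_0v_0$. There exist $0<a<c$, a closed ball $B$ of $H$ centred at
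$v_0$ and a continuous piecewise affine $\varphi:[a,c]\to\R$ with positive slopes such
that $[a,c]B\subset V$ and:\ps
{\rm(a)} for every $v\in B$, all minimizers of $F(.,v)+\varphi$ on $[a,c]$ lie in
${]}a,c{[}$;\ps
{\rm(b)} the function $m(v):=\min_{[a,c]}(F(.,v)+\varphi)$ is continuous on the interior
of $B$, and the segment $[av,cv]$ meets $W(f)$ for every $v\in D(m)$.
\end{lemma}
\proof
Choose a ball $B$ and an open interval $J\subset{]}0,\infty{[}$ containing $r_0$ with
$JB\subset V$. As $r_0v_0\in A(f)$, there are $a<b<c$ in $J$ with
$F(b,v_0)<F(a,v_0)$. Give $\varphi$ a small positive slope on $[a,b]$ and a large one on
$[b,c]$, so that
\[
F(b,v)+\varphi(b)<\min\{F(a,v)+\varphi(a),\,F(c,v)+\varphi(c)\}
\]
for $v=v_0$. After shrinking $B$, this holds for all $v\in B$, whence (a).

The function $m$ is continuous because $[a,c]$ is compact. Let $v\in D(m)$, say
$v_n\to v$ with $v_n\in M_k(m)$. Increasing $k$, we may suppose that the slopes of
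$\varphi$ lie in $[1/k,k]$. Let $r_n\in{]}a,c{[}$ realize the minimum $m(v_n)$. For
$(s,w)$ near $(r_n,v_n)$,
\[
F(s,w)+\varphi(s)+k\|w-v_n\|\ge m(w)+k\|w-v_n\|\ge F(r_n,v_n)+\varphi(r_n).
\]
Therefore $(r_n,v_n)\in M(F,p_k)$. If $r\in[a,c]$ is a cluster point of $(r_n)$, then
$(r,v)\in Z_k$, and Lemma \ref{transfer} applies.
\cqfd

Proposition \ref{domain}, applied to $m$, now tells how many rays meet $W(f)$.

\begin{proposition}\label{directions}
Let $f:U\to\R$ be continuous.\ps
{\rm(a)} If $\dim X=2$, then $A(f)\cap L\subset\overline{W(f)\cap L}$ for almost every
ray $L$.\ps
{\rm(b)} If $\dim X\ge3$ and $V$ is an open set meeting $A(f)$, then the directions of
the rays meeting $W(f)\cap V$ form a set of infinite length.
\end{proposition}
\proof
Let $V$ be open and $v_0\in A(f)\cap V$. Choose $u^*$ with $\la u^*,v_0\ra=1$ and apply
Lemma \ref{window}. The ray through any $v\in D(m)$ meets $W(f)\cap V$, and
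$v\mapsto v/\|v\|$ is bi-Lipschitz on $B$. So (b) follows from Proposition
\ref{domain}\,(b).

If $\dim X=2$, Proposition \ref{domain}\,(a) gives an open arc of directions around that
of $v_0$ in which almost every ray meets $W(f)\cap V$. Countably many such arcs cover
the directions of $A(f)\cap V$. Hence, apart from a null set of rays, every ray meeting
$A(f)\cap V$ meets $W(f)\cap V$. Letting $V$ run over a countable base, we obtain (a).
\cqfd

We need a standard consequence of Eilenberg's inequality \cite[Theorem 7.7]{Mat}: a
Lipschitz map into $\R^m$, defined on a subset of $\R^n$ of finite $\Hm^m$ measure, has
almost all its fibres finite. In particular:
\begin{equation}\label{eil}
\parbox{.85\textwidth}{if $E\subset\R^n$, $0\notin\overline E$ and
$\Hm^{n-1}(E)<\infty$, then almost every ray meets $E$ in a finite set.}
\end{equation}

\begin{theorem}\label{main}
Let $X$ be a Banach space with $\dim X\ge2$, $U\subset X$ be open convex and
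$\xb\in U$.\ps
{\rm(a)} If $f:U\to\R$ is continuous, then $W(f)\cap V$ has infinite length for every
open set $V$ meeting $A(f)$.\ps
{\rm(b)} Every set of finite length is negligible.\ps
{\rm(c)} If $X$ is separable, some countable union of segments is not negligible.
\end{theorem}
\proof
(a) We may shrink $V$ so that $0\notin\overline V$. Then $y\mapsto y/\|y\|$ is Lipschitz
on $V$, and Proposition \ref{directions}\,(b) settles the case $\dim X\ge3$. Let
$\dim X=2$. As $A(f)\cap V$ is a screen, every ray with direction in some open arc meets
it in an infinite set. By Proposition \ref{directions}\,(a), almost all of these rays
meet $W(f)\cap V$ in an infinite set, and we conclude by (\ref{eil}).
\ps
(b) If (O) fails, the open set $\Omega(f)$ meets $A(f)$ by Lemma \ref{screen}. By (a),
$W(f)\cap\Omega(f)$ is contained in no set of finite length, so (T) fails.
\ps
(c) Take $f$ and $S$ from Theorem \ref{network}, and $z\in U\setminus\{\xb\}$. With
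$E:=S+z$, the function $f(.-z)$ satisfies (T) but not (O).
\cqfd

When whole rays are skipped, the plane behaves differently from the other spaces.

\begin{theorem}\label{rays}
Let $\Theta$ be a subset of the unit sphere of $X$ and let $E$ be the union of the rays
with direction in $\Theta$.\ps
{\rm(a)} If $\dim X=2$, then $E$ is negligible if and only if the complement of $\Theta$
has positive outer measure in every arc.\ps
{\rm(b)} If $\dim X\ge3$, then $E$ is negligible when $\Theta$ has finite length. If
moreover $X$ is separable, then $E$ is not negligible for some $\Theta$ of
$\sigma$-finite length.\ps
\noindent
In particular, testing along almost every ray is sufficient in $\R^2$ and insufficient
in $\R^n$ for $n\ge3$.
\end{theorem}
\proof
The positive statements follow from Proposition \ref{directions}, because
$A(f)\cap\Omega(f)$ is a screen when (O) fails. The negative statement in (b) follows
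from Theorem \ref{main}\,(c), because the directions of the rays meeting a segment form
a set of finite length.

It remains to prove the necessity in (a). Use polar coordinates $(r,\theta)$ and suppose
that $N:=[\alpha,\beta]\setminus\Theta$ is null, where $0<\beta-\alpha<2\pi$. Take open
sets $G_j\supset N$ with $|G_j|\le2^{-j}$ and put $\sigma:=1+\sum_j1_{G_j}$. This
function is integrable and tends to $+\infty$ at every point of $N$. Fix
$\theta_0\in{]}\alpha,\beta{[}\setminus N$, let
$\psi(\theta):=|\int_{\theta_0}^\theta\sigma|$, and choose
$0<c<\min(\psi(\alpha),\psi(\beta))$. Define
\[
f(r,\theta):=\min\{0,\ \psi(\theta)-c\min(r,1)\}\quad\mbox{for }\theta\in[\alpha,\beta],
\]
and $f:=0$ elsewhere. Then $f$ is continuous, vanishes at the origin and is negative on
the ray $\theta=\theta_0$, so (O) fails.

We check that $W(f)\subset E$. Let $y\ne0$ have direction $\theta\notin\Theta$. If
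$\theta\notin{]}\alpha,\beta{[}$, then $f$ vanishes near $y$. Otherwise $\theta\in N$.
Given $\eps>0$, move a point $(r',\theta')$ near $y$ to $((1-t)r',\theta'\pm\eps t)$,
the rotation being towards $\theta_0$. The term $-c\min(r,1)$ grows by at most $ct$,
while $\psi$ drops by at least $ct$ as soon as the angles involved lie in a
neighbourhood of $\theta$ where $\sigma\ge c/\eps$. So $f$ does not increase. The
displacement is $td'$, with $d'$ as close to $-y$ as we wish if $\eps$ and $t$ are small
and the starting point is close to $y$. Hence $f^\uparrow(y;-y)\le0$, and (\ref{nowit})
applies.
\cqfd

We turn to monotonicity. For $T\subset X\times X^*$, the \textit{monotone polar} $T^0$
consists of the pairs $(x,x^*)$ such that $\la y^*-x^*,y-x\ra\ge0$ for all
$(y,y^*)\in T$. For $E=\emptyset$, the first assertion below is the monotone absorption
property of \cite{JL} and the second is the theorem of Correa, Jofr\'e and Thibault
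\cite{CJT}. The passage from one to the other is similar to that in \cite{IZ}.

\begin{theorem}\label{polar}
Let $X$ be a Banach space with $\dim X\ge2$, $f:X\to\R$ be continuous, $E\subset X$ have
finite length and $T:=\{(y,y^*)\in\del f:y\notin E\}$. Then
$T^0=(\del f)^0\subset\del f$. Moreover, if $T$ is monotone, then $f$ is convex.
\end{theorem}
\proof
Clearly $(\del f)^0\subset T^0$. Let $(x,x^*)\in T^0$, take $x$ as the origin and put
$g:=f-x^*$. Then $W(g)\subset E$, so $A(g)=\emptyset$ by Theorem \ref{main}\,(a), and
$g$ is nondecreasing along the rays. By (\ref{nowit}), $W(g)=\emptyset$, that is,
$(x,x^*)\in(\del f)^0$. Also $x$ minimizes $g$, so the Limiting Separation Principle
with $p=0$ gives $x^*\in\del f(x)$.

If $T\subset T^0$, we have just seen that $f$ has a continuous affine minorant exact at
any given point of $\dom\del f\setminus E$. This set is dense, by Proposition
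\ref{domain}\,(b) applied to open balls. The supremum of these minorants is convex and
below $f$, hence continuous, and it agrees with $f$ on a dense set. So it equals $f$.
\cqfd
\ps\noindent
{\em Remark.} The Separation Principle of \cite{JL} alone would not make even countable
sets negligible. It is satisfied by the operator equal to $\del_Cf$ on
$\bigcup_kM_k(f)$ and empty elsewhere. Consider on $\R^n$ the function of
Takagi--van der Waerden type
\[
f:=\sum_{k\ge1}3^kd_{\Lambda_k},\qquad\Lambda_k:=4^{-k}{\mathbb Z}^n.
\]
If $x_k$ is a point of $\Lambda_k$ nearest to $x$, then
\[
f(x_k)-f(x)\le\Bigl(\sum_{j<k}3^j-3^k\Bigr)\|x_k-x\|\le-\frac{3^k}{2}\|x_k-x\|.
\]
Thus $\bigcup_kM_k(f)$ lies in the countable set $\bigcup_k\Lambda_k$, although $f$ is
not constant. The same example rules out the non-limiting Fr\'echet and proximal
subdifferentials.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
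\section{Closed Sets and Purely Unrectifiable Sets}

A set is \textit{purely unrectifiable} if it meets every Lipschitz path in a set of
length zero. The set in Theorem \ref{main}\,(c) is neither closed nor purely
unrectifiable. We show that, within these two classes, screens are the only obstruction.

The next lemma is a one-sided variant of a construction due to Bate \cite{Bat} and to
Aliaga, Gartland, Petitjean and Proch\'azka \cite[Section 2]{AGPP}.

\begin{lemma}\label{flat}
In a finite-dimensional space, let $Q$ be compact convex, $Z\subset Q$ be nonempty,
compact and purely unrectifiable, and $q$ be a finite sublinear function, positive
outside the origin. Let $0<\eta<1$ and let $\psi:Q\to\R$ satisfy
\begin{equation}\label{qlip}
\psi(z')-\psi(z)\le q(z'-z),\quad\forall z,z'\in Q.
\end{equation}
Then $\psi$ is a uniform limit of functions $\psi_j$ which satisfy {\rm(\ref{qlip})} and
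\begin{equation}\label{qflat}
\psi_j(z')-\psi_j(z)\le\eta\,q(z'-z)\quad\mbox{for $z\in Z$ and $z'\in Q$ near $z$.}
\end{equation}
\end{lemma}
\proof
Let $w_j:=\min(1,\eta/2+jd_Z)$. For Lipschitz paths $\gamma:[0,1]\to Q$, put
\[
I_j(\gamma):=\psi(\gamma(0))+\int_0^1w_j(\gamma(t))\,q(\gamma'(t))\,dt,\qquad
\psi_j(z):=\inf\{I_j(\gamma):\gamma(1)=z\}.
\]
Constant paths give $\psi_j\le\psi$. Appending a segment to a path gives
\[
\psi_j(z')-\psi_j(z)\le\bigl(\max_{[z,z']}w_j\bigr)\,q(z'-z),
\]
which implies (\ref{qlip}) and (\ref{qflat}) for $\psi_j$. The sequence $(\psi_j)$ is
nondecreasing, so by Dini's theorem we need only prove that
$\lim_j\psi_j(z)\ge\psi(z)$ for each $z$.

Choose constant-speed paths $\gamma_j$ ending at $z$ with
$I_j(\gamma_j)\le\psi_j(z)+1/j$. Their lengths are bounded, since $w_j\ge\eta/2$. Along
a subsequence, they converge uniformly to a Lipschitz path $\gamma$, and
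$\gamma_j'\to\gamma'$ weakly in $L^2$. As $w_i$ is continuous and $q$ is convex, for
each fixed $i$,
\[
I_i(\gamma)\le\liminf_jI_i(\gamma_j)\le\lim_j\psi_j(z).
\]
Now $w_i\nearrow1$ outside $Z$. Since $Z$ meets the path $\gamma$ in a set of length
zero, the area formula gives $\gamma'=0$ almost everywhere on $\gamma^{-1}(Z)$. Letting
$i\to\infty$, we get
\[
\lim_j\psi_j(z)\ge\psi(\gamma(0))+\int_0^1q(\gamma'(t))\,dt
\ge\psi(\gamma(0))+q(z-\gamma(0))\ge\psi(z).
\]
\cqfd

We shall also use Michael's theorem \cite{Mic}: a lower semicontinuous map from a metric
space to the nonempty closed convex subsets of a Banach space has a continuous
selection. Selecting atomless measures in this way is a device from the theory of
Milutin maps (see \cite{AT}).

\begin{theorem}\label{char}
Let $X$ be a Banach space with $\dim X\ge2$ and let $E\subset X$. Assume that $E$ is
closed, or that $\dim X<\infty$ and $E$ is purely unrectifiable. Then $E$ is negligible
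if and only if it contains the closure of no screen.
\end{theorem}
\proof
\textit{Necessity.}
Let $A$ be a screen with $\overline A\subset E$. Pick $u\in A$, $u^*$ with
$\la u^*,u\ra=1$, and $0<a<1<c$ with $cu\in U$. For $v\in H$, let
$A_v:=\{r\in{]}a,c{[}:rv\in A\}$. These sets have no isolated point, and if $A_v$ meets
an open interval, so does $A_w$ for $w$ near $v$. In particular, $A_v\ne\emptyset$ for
$v$ in a closed ball $B$ of $H$ with centre $u$ and radius $\delta>0$.

For $v\in B$, let $\Phi(v)$ be the set of distribution functions of the atomless
probability measures carried by $\overline{A_v}$. It is a closed convex subset of the
Banach space of bounded continuous functions on $\R$, and it is nonempty because
$\overline{A_v}$ is perfect. To see that $\Phi$ is lower semicontinuous, let
$g\in\Phi(v)$ and $\eps>0$, and divide $[a,c]$ into finitely many intervals of mass at
most $\eps$. The interior $J$ of an interval of positive mass meets $A_v$, hence $A_w$
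for $w$ near $v$. Replace the measure on each such $J$ by an atomless measure of the
same mass on the perfect set $\overline{A_w\cap J}$. This produces an element of
$\Phi(w)$ within $\eps$ of $g$.

Let $v\mapsto g_v$ be a continuous selection of $\Phi$. Define
\[
f(rv):=-(\delta-\|v-u\|)\,g_v(r)\quad\mbox{for }r>0,\ v\in B,
\]
and $f:=0$ elsewhere. This function is continuous on $\{u^*>0\}$ and vanishes on
$\{u^*<a\}$, so it is continuous on $X$. It violates (O), since $f(cu)=-\delta$. In any
ball missing $\overline A$, it is constant along the rays. By (\ref{nowit}),
$W(f)\subset\overline A\subset E$, so (T) holds and $E$ is not negligible.
\ps
\textit{Sufficiency for closed sets.}
Let $f$ satisfy (T) but not (O). By Lemma \ref{screen}, there is an open ball $V$ with
$\overline V\subset\Omega(f)$ such that $A:=A(f)\cap V$ is a screen. We must show that
$\overline A\subset E$. Theorem \ref{main}\,(a) gives
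$\overline A\subset\overline{W(f)\cap V}\subset\overline E$, which settles the case
where $E$ is closed.
\ps
\textit{Sufficiency for purely unrectifiable sets.}
With the same $f$ and $A$, it is enough to show that $\overline A\subset W(f)$. Fix
$y\in\overline A$. As $y\ne0$, we can use coordinates with $\la u^*,y\ra=1$. We claim
that
\begin{equation}\label{claim}
(r_0,v_0)\in Z_2\quad\mbox{whenever }r_0>0,\ v_0\in H,\ r_0v_0\in A.
\end{equation}
Since $Z_2$ is closed in the domain of $F$, this will give $(1,y)\in Z_2$, and then
$y\in W(f)$ by Lemma \ref{transfer}.

Apply Lemma \ref{window} to an arbitrarily small neighbourhood of $r_0v_0$ inside $V$,
and let $Q:=[a,c]\times B$, a compact set. For $K$ large, all minimizers on $Q$ of
\[
F(r,v)+\varphi(r)+K\|v-v_0\|
\]
are interior to $Q$. Take $k\ge\max(2,K)$ such that the slopes of $\varphi$ lie in
$[1/k,k]$. The compact set $Z:=Z_k\cap Q$ contains these minimizers. By Lemma
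\ref{transfer}, its image under $(r,v)\mapsto rv$ lies in
$W(f)\cap\Omega(f)\subset E$, so $Z$ is purely unrectifiable. We may therefore apply
Lemma \ref{flat} with
\[
\psi(r,v):=\varphi(r)-r+K\|v-v_0\|,\qquad q(t,h):=p_k(t,h)-t,\qquad\eta:=\frac1{2k}.
\]
By uniform convergence, for large $j$ the function $F(r,v)+r+\psi_j(r,v)$ has a
minimizer $z$ interior to $Q$. From (\ref{qlip}) we get $z\in M(F,p_k)$, hence
$z\in Z$. So (\ref{qflat}) holds at $z$. Since
\[
t+\frac{q(t,h)}{2k}\le t+\frac{|t|}2+\frac{\|h\|}2\le p_2(t,h),
\]
it follows that $z\in M(F,p_2)$. As $z$ is arbitrarily close to $(r_0,v_0)$, this proves
(\ref{claim}).
\cqfd

\begin{cor}
In $\R^n$ with $n\ge2$, a set of $\sigma$-finite $\Hm^{n-1}$ measure is negligible if it
is closed or purely unrectifiable. In an infinite-dimensional Banach space, every
compact set is negligible. In a nonseparable Banach space, every separable set is
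negligible.
\end{cor}
\proof
The closure of a screen meets every ray of some nonempty open cone in an uncountable
set. By (\ref{eil}), it cannot have $\sigma$-finite $\Hm^{n-1}$ measure in $\R^n$. It
cannot be compact in infinite dimensions, since the cone generated by a compact set is
$\sigma$-compact and so has empty interior. Finally, a screen spans $X$, so every proper
closed subspace is negligible, and so are its subsets.
\cqfd
\ps\noindent
{\em Remarks.} 1. Separability is thus necessary in Theorem \ref{main}\,(c). So is the
presence of a rectifiable part in $\R^n$: in the plane, for instance, any countable
union of translates of the four-corner Cantor set is negligible.
\ps
2. All our counterexamples satisfy $W(f)\subset E$. The results therefore remain true if
$E$ is called negligible when the Minty inequality $\sup\la\del f(y),\xb-y\ra\le0$ on
$U\setminus E$ implies (O).
\ps
3. We do not have a characterization of arbitrary negligible sets. By (\ref{eil}), the
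set of Theorem \ref{main}\,(c) in $\R^n$ contains the closure of no screen, so the
criterion of Theorem \ref{char} does not extend to all sets.

\end{document}
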